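\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Stein--Laplace Tests for the Pareto Distribution against Arbitrary Mixtures:
Exact Minimax Power and Asymptotic Inadmissibility of the Likelihood Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test a Pareto law with known scale and unknown index against all mixtures of indices. The
Kiefer--Wolfowitz likelihood ratio test for this problem is shown to be asymptotically
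inadmissible in a strong sense. We add to it a functional of an empirical Stein--Laplace process
and a screen of vanishing level. Asymptotically, the new test loses power at no mixture. It gains
along \emph{every} sequence of mixtures at which the likelihood ratio test has limiting power
strictly between the level and one, provided the indices stay between $(\log n)^{-1/4}$ and $n$
times their median. The uniform gain that we prove is very small, but the possible gain in the
worst case is not. We find the exact asymptotic minimax power against all mixtures separated from
the null in Hellinger distance, and attain it with an exponential average of the same process,
whose null limit is standard normal. The minimax efficiency of the likelihood ratio test is at
most $5/6$. The minimax test also dominates, in the sense above, the Cram\'er--von Mises
functional of the process, whose noncentrality it multiplies by at least $5/3$.
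\end{abstract}

\section{Introduction}
The Pareto distribution is the basic model for incomes, insurance losses and other heavy-tailed
data. Such data are often pooled from groups with different tail indices. A single fitted index
then understates the extreme risk, so it is important to detect this kind of misfit.

\citet{BK} combined the Stein-type fixed-point characterization of \citet{BE} with the Laplace
transform. They summarized the resulting discrepancy by an integral, a supremum and an $L^2$ norm,
and compared the three goodness-of-fit (gof) tests with others by simulation. They also asked
whether another transform, such as that of Mellin, would give more sensitivity. \citet{BEK}
studied consistency and calibration for related statistics. Two questions lie behind this work.
Which functional of a Stein--Laplace discrepancy is the best one? Can such a test have an
advantage over a likelihood method that does not depend on the choice of a table of alternatives?
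We answer both asymptotically for the class of all Pareto mixtures.

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) with survival function
$\int x^{-\theta}G(d\theta)$, $x\ge1$, where $G$ is an arbitrary probability measure on
$(0,\infty)$. Thus $Y_i=\log X_i$ has density $f_G(y)=\int\theta e^{-\theta y}G(d\theta)$ and
distribution function (df) $F_G$. We test
\[
\mathscr H_0:\ G=\delta_\alpha\ \text{ for some }\alpha>0
\]
at level $\eta\in(0,1)$. Put $q=\Phi^{-1}(1-\eta)$, and measure the departure from $\mathscr H_0$
by the Hellinger distance, scaled as
\[
h(G)^2=\inf_{\alpha>0}\,4\int_0^\infty\Big(\sqrt{f_G(y)}-\sqrt{\alpha e^{-\alpha y}}\Big)^2dy .
\]

This is also the problem of testing homogeneity in exponential mixtures (see \citet{MS,LCM}). Its
natural benchmark is the likelihood ratio (LR) test based on the estimator of \citet{KW}.
\citet{AGM} and \citet{GKV} obtained limit laws for mixture LR statistics under conditions that in
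practice restrict the support of $G$; see also \citet{ZV}. Without such restrictions the statistic
can diverge (\citet{Har,JZ}). For Gaussian means in a convex cone, \citet{WWG} found the testing
radius of the LR test up to constants, and \citet{GNP} and \citet{HSS} gave normal approximations.
As far as we know, neither the exact minimax power nor the efficiency of the LR test has been
treated for unrestricted mixtures. We prove the following.
\begin{enumerate}
\item A Stein--Laplace correction of the LR test is asymptotically at least as powerful as the LR
test, uniformly over all $G$. If the indices lie between $(\log n)^{-1/4}$ and $n$ times their
median, it turns every limiting power $\Phi(d-q)$ into at least $\Phi(\kappa d-q)$, with a fixed
$\kappa>1$ (Theorem \ref{thm:LR}). Some restriction is necessary for the strict gain.
\item Against all $G$ with $nh(G)^2\ge c\sqrt{\log n}$, the minimax power tends to
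$\Phi(c\sqrt{J_*}-q)$, where $J_*\approx6.84$ is given by \eqref{J}. An exponential functional of
the Stein--Laplace process attains it. The worst-case power of the LR test is asymptotically at
most $\Phi(\frac56c\sqrt{J_*}-q)$ (Theorem \ref{thm:minimax}).
\item The minimax test dominates the $L^2$ functional of the same process as in item 1, with
$\kappa=5/3$ (Theorem \ref{thm:L2}).
\end{enumerate}

Improving a test at a few alternatives by adding a screen of vanishing level is the power
enhancement device of \citet{FLY}. We use a screen as well, but the gain at \emph{every}
alternative in item 1 has a different source. There is a statistic whose mean does not decrease
under mixing and which is nevertheless negatively correlated with the likelihood ratio. The
nearest result of this kind that we know is that of \citet{HL}, who improve on a kernel-based
generalized LR test in regression. In item 2, sparse least favourable priors with matching
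exponential statistics go back to Ingster (see \citet{IS}), and exponential averages over an
unidentified parameter to \citet{AP}. The additional ingredient is Lemma \ref{lem:energy}, which
shows that the components of a mixture cannot hide by clustering.

Section \ref{sec:char} gives the characterization and Section \ref{sec:stat} the test statistics.
Section \ref{sec:asym} develops their asymptotic theory. The main theorems are in
Section \ref{sec:power}, and Section \ref{sec:concl} concludes.

Throughout, limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The
letter $C$ denotes constants that do not depend on $n$, and $u\gtrsim v$ means $Cu\ge v$. The
variable $\xi$ is standard normal, $e_t(x)=\exp(tx-t^2/2)$, and $\bar H=1-H$ for a df $H$. We write
$P$ and $F$ for the standard exponential law and its df, $P_n$ and $F_n$ for the empirical law and
df of the $Y_i$, and $Pk=\int k\,dP$. Finally,
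\[
L=\log n,\quad b=\log L,\quad B=b^3,\quad \eps=b/\sqrt n,\quad T=\log(n/B^2),\quad I=[4b,\,L-4b].
\]

\section{Stein's Characterization and the Laplace Transform on the Logarithmic Scale}\label{sec:char}
For $Y=\log X$, the fixed-point equation of \citet{BE} reads $f_Y(y)=\alpha\PP(Y>y)$. Its Laplace
transform is $(\alpha+t)\E e^{-tY}=\alpha$, $t>0$. By the uniqueness theorem for Laplace
transforms, $X$ is Pareto with index $\alpha$ if and only if
\[
\E\,r_\lambda(\alpha Y)=1\ \text{ for all }\lambda>1,\qquad\text{where }
r_\lambda(y)=\lambda e^{(1-\lambda)y}.
\]
This is an identity for the Mellin transform of $X$; compare \citet{BH} and \citet{Mei}. It suits
our alternatives because $r_G(y):=e^yf_G(y)=\int r_\theta(y)\,G(d\theta)$. Direct integration gives
\begin{equation}\label{inner}
P\{(r_\lambda-1)r_\theta\}=\frac{(\lambda-1)(\theta-1)}{\lambda+\theta-1},\qquad\lambda>1,\ \theta>0 .
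\end{equation}
For $s>0$ put $\lambda=\lambda(s)=(1+e^s)/2$, $\omega_s=(\lambda-1)/\sqrt{2\lambda-1}$ and
$g_s=(r_\lambda-1)/\omega_s$. Then
\[
Pg_s=0,\qquad P(g_sg_t)=\rho(s-t),\qquad \rho(t)=1/\cosh(t/2).
\]
Note that $\int\rho=2\pi$, $\int\rho^2=4$, and $L^4/2\le\lambda(s)\le nL^{-4}$ on $I$. Let $Z$ be
the smooth centred stationary Gaussian process with covariance $\rho$, familiar from the study of
random polynomials (\citet{DPSZ}). The energy of a finite measure $\mu$ is
$\En(\mu)=\iint\rho(s-t)\,\mu(ds)\mu(dt)$.

We shall need the following mixtures. Let $\mu\ge0$ be a measure on $I$ with mass $O(b)$ on each
unit interval. Let $G_\mu$ put mass $\mu(ds)/(\sqrt n\,\omega_s)$ at $\lambda(s)$, which is
$O(\eps L^{-2})$ in total, and the remaining mass at $1$. Then $r_{G_\mu}=1+\varphi_\mu$, where
$\varphi_\mu=n^{-1/2}\int g_s\,\mu(ds)$ is decreasing. Summing over unit intervals of $s$ gives
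\begin{equation}\label{phi}
\varphi_\mu\ge-C\eps,\qquad
|\varphi_\mu(y)|+y|\varphi_\mu'(y)|\le C\min\{bL^{-2},\ \eps(1+y^{-1/2})\}.
\end{equation}

\section{Test statistics}\label{sec:stat}
Let $\hat\alpha=1/\bar Y$ be the maximum likelihood estimator and $U_i=\hat\alpha Y_i$. The
studentized Stein--Laplace process and the log likelihood ratio are
\[
Z_n(s)=\frac1{\sqrt n}\sum_{i=1}^ng_s(U_i),\qquad
\Lambda_n=\sup_G\sum_{i=1}^n\log f_G(Y_i)-\sum_{i=1}^n\log(\hat\alpha e^{-\hat\alpha Y_i}).
\]
Define
\begin{equation}\label{J}
J(u)=\int_{-\infty}^\infty\big(e^{u\rho(t)}-1\big)dt,\qquad
J_*=\min_{u>0}\frac{J(u)}{u^2}=\frac{J(a^2)}{a^4},\quad a>0 .
\end{equation}
Since $\int\rho^{k+2}=\frac k{k+1}\int\rho^k$, we have
$J(u)/u^2=2\pi/u+2+\pi u/6+u^2/9+\pi u^3/160+\cdots$. This function is strictly convex. Its
derivative is negative at $2$ and positive at $2.2$, and its value at $2.1$ is $6.8418\ldots$
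Hence $2<a^2<2.2$ and $J_*<6.85$. Numerically, $a\approx1.451$ and $J_*\approx6.842$.

We consider an exponential type statistic, a Cram\'er--von Mises type statistic and a corrected
likelihood ratio:
\[
\mathscr S_n=\frac{\int_I\{e_a(Z_n(s))-1\}\,ds}{a^2\sqrt{J_*|I|}},\qquad
\mathscr C_n=\frac{\int_I\{Z_n(s)^2-1\}\,ds}{\sqrt{8|I|}},\qquad
\mathscr T_n=2\Lambda_n+\tau\int_I\gamma(Z_n(s))\,ds .
\]
Here $\tau>0$ is a small constant and
\[
\gamma(x)=4x-4(x-13)e_{13}(x)+(x-26)e_{26}(x).
\]
Since $\E(\xi+m-t)e_t(\xi+m)=me^{tm}$, this function satisfies
\begin{equation}\label{gamma}
\E\gamma(\xi+m)=m(e^{13m}-2)^2\ge0\qquad(m\ge0).
\end{equation}

Gross departures are left to a screen. Put $x(y)=\log(1/y)$ for $y\le1$ and $x(y)=y$ for $y>1$.
For dfs $H_1,H_2$ let
\begin{align*}
D_0(H_1,H_2)&=\sup_y\Big\{\big(\sqrt{H_1}-\sqrt{H_2}\big)^2+
\big(\sqrt{\bar H_1}-\sqrt{\bar H_2}\big)^2\Big\}^{1/2}(y),\\
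D(H_1,H_2)&=D_0(H_1,H_2)+\sup_{A}\frac{\big|\int_Ae^{y/2}(H_1-H_2)(y)\,dy\big|}{\sqrt{1+|A|}},
\end{align*}
where $A$ ranges over the subintervals of $[0,T]$. Both satisfy the triangle inequality. With
$\hat F_n$ the empirical df of the $U_i$, the screen is the event
\[
\mathcal A_n=\{D(\hat F_n,F)>\eps\}\cup\{\max_ix(U_i)>L+b\}.
\]
All these quantities are invariant under rescaling of the $Y_i$, so their null laws are free of
$\alpha$. The four tests are as follows.
\begin{itemize}
\item The LR test rejects if $\Lambda_n$ exceeds its null $(1-\eta)$-quantile.
\item The $\mathscr T$ test rejects if $\mathscr T_n$ exceeds its null $(1-\eta)$-quantile or
$\mathcal A_n$ occurs.
\item The $\mathscr S$ test rejects if $\mathscr S_n>q$ or $\mathcal A_n$ occurs.
\item The $\mathscr C$ test rejects if $\mathscr C_n>q$.
\end{itemize}

\section{Asymptotic Theory}\label{sec:asym}

\subsection{Properties of the Gaussian functionals}
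Let $\HH$ be the reproducing kernel Hilbert space of $\rho$ on $I$. For $\nu$ on $I$ and $k\in\HH$
we have $\langle k,\rho*\nu\rangle_\HH=\int k\,d\nu$, $\|\rho*\nu\|_\HH^2=\En(\nu)$ and
$\|k\|_\infty\le\|k\|_\HH$. We use two elementary bounds:
\begin{equation}\label{var}
\int_{\mathbb R}(\rho*\mu)^2\le2\pi\En(\mu),\qquad
\Var\int_Ik_s(Z(s))\,ds\le2\pi\int_I\Var k_s(\xi)\,ds .
\end{equation}
The first holds because the Fourier transform of $\rho$ takes values in $(0,2\pi]$. For the second,
Hermite expansion shows that functions of $Z(s)$ and $Z(t)$ have correlation at most $\rho(s-t)$.

The Gaussian counterpart of $2\Lambda_n$ is $Q(Z)$, where for continuous $z$ on $I$
\[
Q(z)=\max_{\nu\ge0}\Big\{2\int_Iz\,d\nu-\En(\nu)\Big\}.
\]
The maximizer $\nu_z$ exists by weak compactness and is unique by strict convexity of $\En$. Put
$m_z=\rho*\nu_z$ and $A_j=I\cap[j,j+1)$.

\begin{lem}\label{lem:Q}
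\begin{enumerate}
\item[(a)] We have $m_z\ge z_+$ on $I$, $Q(z)=\En(\nu_z)=\int z\,d\nu_z$, and
$\nu_z(A_j)\le\sup_{A_j}z_+/\rho(1)$. Moreover,
$|Q(z)-Q(z')|\le C(\|z\|_\infty+\|z'\|_\infty)\sum_j\sup_{A_j}|z-z'|$.
\item[(b)] For $k\in\HH$, $0\le Q(z+k)-Q(z)-2\int k\,d\nu_z\le\|k\|_\HH^2$ and
$\|m_{z+k}-m_z\|_\HH\le\|k\|_\HH$.
\item[(c)] $\E m_Z(s)\le5$ for all $s\in I$, and $\sigma_n^2:=\Var Q(Z)\le CL$.
\item[(d)] For finite $\mu\ge0$ on $I$, the variable $Q(Z+\rho*\mu)-Q(Z)$ has variance at most
$4\En(\mu)$, and its mean $\Delta(\mu)$ satisfies $\En(\mu)\le\Delta(\mu)\le\En(\mu)+10\mu(I)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The first-order conditions say that $m_z\ge z$, with equality on the support of $\nu_z$. At a
support point $s\in A_j$ this gives $\rho(1)\nu_z(A_j)\le z(s)$. For the last bound, insert each
maximizer in the other problem.

(b) By (a), $2\int z\,d\nu-\En(\nu)\le Q(z)-\En(\nu-\nu_z)$ for all $\nu\ge0$. Add $2\int k\,d\nu$
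and use $2\int k\,d(\nu-\nu_z)\le\|k\|_\HH^2+\En(\nu-\nu_z)$. This gives the upper bound, and the
choice $\nu=\nu_z$ gives the lower one. Adding the first-order conditions for $z$ and $z+k$ yields
$\En(\nu_{z+k}-\nu_z)\le\int k\,d(\nu_{z+k}-\nu_z)$, which implies the second claim. In particular
$Q$ has the $2$-Lipschitz $\HH$-gradient $2m_z$.

(c) The derivative $Z'(s)$ is $N(0,1/4)$ and independent of $Z(s)$. Hence
\[
\E\sup_{[0,1]}Z_+\le\E\xi_++\E\{Z'(0)_+\I(Z(0)>0)\}=\tfrac54\E\xi_+<\tfrac12 .
\]
Also $\sum_j\sup_{t\in A_j}\rho(s-t)\le2\pi+2$, so $\E m_Z(s)\le(\pi+1)/\rho(1)<5$. By the Gaussian
Poincar\'e inequality and (a), $\sigma_n^2\le4\E Q(Z)\le C\sum_j\E\sup_{A_j}Z^2\le CL$.

(d) The variance bound follows from the Poincar\'e inequality and (b). The choice $\nu=\nu_Z+\mu$
gives $Q(Z+\rho*\mu)\ge Q(Z)+2\int Z\,d\mu+\En(\mu)$. The upper bound follows from (b) and (c),
because $\int\rho*\mu\,d\nu_Z=\int m_Z\,d\mu$.
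\end{proof}

\begin{lem}\label{lem:clt}
Let $k$ be a smooth function with $|k|+|k'|+|k''|\le Ce^{C|x|}$, let $t\in\{0,1\}$, and put
$W=tQ(Z)+\int_Ik(Z(s))\,ds$. If $\Var W\gtrsim L$, then
$(W-\E W)/\sqrt{\Var W}\stackrel d\to N(0,1)$.
\end{lem}
\begin{proof}
We use Theorem 2.2 of \citet{Cha}. Let $W$ be a $C^2$ function of a standard Gaussian vector, with
finite fourth moment. Then its total variation distance from the normal law with the same mean and
variance is at most
\[
2\sqrt5\,(\E\|\nabla W\|^4)^{1/4}(\E\|\nabla^2W\|_{\rm op}^4)^{1/4}/\Var W .
\]
In our case Lemma \ref{lem:Q} gives
\[
\|\nabla W\|^2\le C\sum_j\sup_{A_j}Z^2+C\int_Ik'(Z)^2,\qquad
\|\nabla^2W\|_{\rm op}\le2+2\pi\sup_I|k''(Z)| .
\]
To be precise, we apply the theorem after truncating an orthonormal expansion of $Z$ and mollifying
$Q$, and pass to the limit with $n$ fixed. The truncations are conditional expectations of $Z$ and
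converge uniformly, so all the moments involved converge. Now
$(\E\|\nabla W\|^4)^{1/4}=O(\sqrt L)$. Also $\E\sup_I|k''(Z)|^4\le CL$, by summing over the $A_j$.
The distance is therefore $O(L^{-1/4})$.
\end{proof}

The next lemma contains the reason why the LR test can be improved.

\begin{lem}\label{lem:cov}
\begin{enumerate}
\item[(a)] $\sigma_n\ge\frac65\sqrt{|I|/J_*}$.
\item[(b)] With $\Gamma_n=\int_I\gamma(Z(s))\,ds$, we have $\Cov(Q(Z),\Gamma_n)\le-2|I|$.
Consequently, for every sufficiently small $\tau>0$ there is $\kappa>1$ such that
$\tilde\sigma_n^2:=\Var(Q(Z)+\tau\Gamma_n)$ satisfies $\tilde\sigma_n^2\gtrsim L$ and
$\tilde\sigma_n\le\sigma_n/\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $s\in I$, and put $\rho_s=\rho(\cdot-s)$ and $M(t)=\E\,m_{Z+t\rho_s}(s)$. Since
$\|\rho_s\|_\HH=1$, Lemma \ref{lem:Q} gives
\begin{equation}\label{M}
t\le\E(\xi+t)_+\le M(t)\le M(0)+t\quad(t\ge0),\qquad M(0)\le5 .
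\end{equation}
Recall that weighting by $e_t(Z(s))$ shifts $Z$ by $t\rho_s$.

(a) It follows that
\[
\Cov\{Q(Z),e_a(Z(s))\}=2\int_0^aM(t)\,dt\ge\E(\xi+a)_+^2-\tfrac12=a^2+\tfrac12-\E(\xi-a)_+^2 .
\]
As $\E(\xi-\sqrt2)_+^2<0.03$ and $2<a^2<2.2$, this exceeds $6a^2/5$. Integrate over $s$ and apply
the Cauchy--Schwarz inequality, using $\Var\int_Ie_a(Z)\le|I|J(a^2)=|I|a^4J_*$.

(b) We have $\gamma(x)=xk(x)-k'(x)$ with $k=4-4e_{13}+e_{26}$. Write $Z=Z(s)\rho_s+Z^\perp$, where
$Z^\perp$ is independent of $Z(s)$. Stein's lemma in the variable $Z(s)$ and \eqref{M} give
\begin{align*}
\E\{Q(Z)\gamma(Z(s))\}&=2\E\{m_Z(s)k(Z(s))\}=2\{4M(0)-4M(13)+M(26)\}\\
&\le2\{5M(0)-52+26\}\le-2 .
\end{align*}
Since $\E\Gamma_n=0$, this proves the first claim. By \eqref{var}, $\Var\Gamma_n\le C|I|$. Hence
$\tilde\sigma_n^2\le\sigma_n^2-(4\tau-C\tau^2)|I|$ and
$\tilde\sigma_n\ge\sigma_n-C\tau\sqrt{|I|}$. It remains to use (a) and $\sigma_n^2\le CL$.
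\end{proof}

In words, $M$ grows linearly and so cannot be log-convex. The function $\gamma$ turns this failure
of log-convexity into a negative covariance, while \eqref{gamma} keeps its mean nonnegative.

\begin{lem}\label{lem:energy}
There is a function $\Psi$ with $0\le\Psi(v)\le\min\{e^{av}-1,\,C(v+v^2)\}$ for $v\ge0$ such that,
for every finite measure $\mu\ge0$ on $\mathbb R$,
\[
\int_{\mathbb R}\Psi(\rho*\mu)\ge a^2J_*\,\En(\mu).
\]
\end{lem}
\begin{proof}
Let $k(v)=(e^{av}-1)/v$ on $[0,v_0]$, continued along its tangent beyond a constant $v_0$, and put
$\Psi(v)=vk(v)$. Then $k$ is convex and increasing, and $\Psi$ has the stated bounds. We claim that
for large $v_0$
\begin{equation}\label{spike}
\int\rho(t)\,k(v\rho(t))\,dt\ge a^2J_*\,v\qquad(v>0).
\end{equation}
For $v\le v_0$ the left side is $J(av)/v$, so this is \eqref{J}. For $v>v_0$, convexity gives
$k(v\rho)/v\ge\{k(v_0\rho)-k(0)\}/v_0$. The left side divided by $v$ is then at least
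$J(av_0)/v_0^2-2\pi a/v_0$, which tends to infinity with $v_0$.

From $\cosh(x+y)\cosh(x-y)\le\cosh^2x\cosh^2y$ we get $\rho(u+t)+\rho(u-t)\ge2\rho(u)\rho(t)$. Thus
$m=\rho*\mu$ satisfies $m(s+t)+m(s-t)\ge2m(s)\rho(t)$. By Fubini's theorem, convexity and
\eqref{spike},
\begin{align*}
\int mk(m)&=\int\!\!\int\rho(t)\,\frac{k(m(s+t))+k(m(s-t))}2\,dt\,\mu(ds)\\
&\ge\int\!\!\int\rho(t)\,k(m(s)\rho(t))\,dt\,\mu(ds)\ge a^2J_*\int m\,d\mu .\qedhere
\end{align*}
\end{proof}

\subsection{Mixtures that pass the screen}
Call a sequence $G=G_n$ \emph{regular} if $D(F_G,F)=O(\eps)$. Note that $D_0(H,F)=O(\eps)$ implies
\begin{equation}\label{cdf}
|H(y)-F(y)|\le C(\eps e^{-x(y)/2}+\eps^2),\qquad\text{and}\qquad\bar H(y)\le2e^{-y}\ \text{ on }[0,T].
\end{equation}
Let $\mathcal O_n=\{\max_ix(Y_i)>L+L^{1/3}\}$ be the event that there is a gross outlier, and put
$p_n=1-\PP_G(\mathcal O_n)$.

\begin{lem}\label{lem:screen}
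Under $\mathscr H_0$, $\PP(\mathcal A_n)\to0$. For arbitrary $G_n$, every subsequence has a further
subsequence along which either $\PP_G(\mathcal A_n)\to1$ or $G_n$ is regular after rescaling. For
regular $G_n$, $\PP_G(\mathcal O_n\setminus\mathcal A_n)\to0$.
\end{lem}
\begin{proof}
Let $H_n$ be the empirical df of a sample from a continuous df $H$. The supremum over $y$ of the
Kullback--Leibler divergence between the Bernoulli laws with parameters $H_n(y)$ and $H(y)$ is
distribution-free and is $O_P(b/n)$ (\citet{JW}, Theorem 3.1). It bounds $D_0^2$, so
$D_0(H_n,H)=o_P(\eps)$.

Suppose also that $\bar H\le2e^{-y}$ on $[0,T]$. Then $\int_Ae^{y/2}\I(Y>y)\,dy$ is at most
$2\sqrt n/B$ and has second moment at most $C|A|$. Apply Bernstein's inequality to the $O(e^{2b})$
intervals with integer end points, and bound the remaining end pieces through $D_0$. This gives
\begin{equation}\label{emp}
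D(H_n,H)=o_P(\eps).
\end{equation}

Next, if $D_0(H,F)=O(\eps)$ and $t-1=O(\eps)$, then
\begin{equation}\label{scale}
D(H(t\,\cdot),F)\le D(H,F)+C|t-1| .
\end{equation}
Indeed, $D(F(t\,\cdot),F)\le C|t-1|$ and $D_0$ is scale invariant. By \eqref{cdf} and a change of
variable, rescaling both arguments changes each integral in $D$ by $O(|t-1|L^2\eps)$. Now
\eqref{emp} and \eqref{scale} prove the first claim.

Suppose that $\PP_G(\mathcal A_n^c)$ stays away from zero. Then some sample outside $\mathcal A_n$
has $D_0(F_n,F_G)\le\eps$, so $F_G$ is within $D_0$-distance $2\eps$ of an exponential df. Rescale
so that this df is $F$. By \eqref{emp}, $D(F_n,F_G)\le\eps$ with probability tending to one. On this
event and outside $\mathcal A_n$ we have $D_0(F(\hat\alpha\,\cdot),F)=O(\eps)$, whence
$\hat\alpha-1=O(\eps)$. By \eqref{scale}, $D(F_n,F)=O(\eps)$ there, and so $G_n$ is regular. The
same bound on $\hat\alpha$ holds for any regular sequence. It excludes $\mathcal O_n$ when
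$\max_ix(U_i)\le L+b$, which proves the last claim.
\end{proof}

For regular $G$, let $\mu$ be the measure $\sqrt n\,\omega_s\,G(d\lambda)$, $2\le\lambda\le n$,
written in the variable $s$. Let $\mu_I$ be its restriction to $I$, and put $m=\rho*\mu$ and
$\En_n=\En(\mu_I)$.

\begin{lem}\label{lem:reg}
Let $G$ be regular.
\begin{enumerate}
\item[(a)] The integrals $\int\min\{(\theta-1)^2,1\}\,dG$ and $\int_{\theta<2}(\theta-1)\,dG$ are
$O(\eps)$, and $G[\lambda,\infty)\le C(\eps\lambda^{-1/2}+\eps^2)$ for $\lambda\ge2$. Hence $\mu$
has mass $O(b^2)$ on unit intervals, $m\le Cb^2$, and $\En(\mu)\le\En_n+Cb^5$.
\item[(b)] $nh(G)^2\le(1+o(1))\En_n+o(\sqrt L)$.
\end{enumerate}
Further, the mixtures $G_\mu$ of Section \ref{sec:char} are regular and have $p_n\to1$. If
$\En(\mu)\ge1$, they satisfy $nh(G_\mu)^2=(1+o(1))\En(\mu)$.
\end{lem}
\begin{proof}
(a) By \eqref{cdf} at $y=1$ and $y=2$, the integrals $\int(e^{-\theta}-e^{-1})^j\,dG$, $j=1,2$, are
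$O(\eps)$. This gives the first two bounds. For $y=1/\lambda$, consider
$F_G(y)-F(y)=\int(e^{-y}-e^{-\theta y})\,dG$. The range $\theta<2$ contributes $O(\eps y)$. The
integrand is positive for $\theta\ge2$ and at least $e^{-1/2}-e^{-1}$ for $\theta\ge\lambda$. So
\eqref{cdf} gives the third bound. The rest follows because $\mu-\mu_I$ lives on $O(b)$ unit
intervals.

(b) Split $r_G-1=\int(r_\theta-1)\,dG$ as $k_1+k_2+k_3+k_4$, according to whether $\theta$ lies in
$(0,\frac34)$, $[\frac34,2)$, $[2,n]$ or $(n,\infty)$. Write $\|\cdot\|$ for the norm of $L^2(P)$.
By (a) and a second-order Taylor expansion in $\theta$, $\|k_2\|=O(\eps)$. Also
$n\|k_3\|^2=\En(\mu)$ and $P|k_4|=O(\eps^2)$.

To treat $k_1$, put $u(y)=\int_{\theta<3/4}e^{(1/2-\theta)y}\,dG$. Use (a) and
$e^{-\theta y}\ge e^{-y}\{1+(1-\theta)y\}$ on $[\frac34,2)$ to get
\[
u(y)\le e^{y/2}(\bar F_G-\bar F)(y)+C\eps(1+y)e^{-y/2}.
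\]
By regularity, $u\le C\eps$ on $[0,T]$ and $\int_Au\le C\eps\sqrt{1+|A|}$ for all subintervals $A$.
Since $u$ is the sum of a nonincreasing and a nondecreasing nonnegative function,
\[
u(y)\le C\eps\{(1+y)^{-1/2}+(1+T-y)^{-1/2}\}.
\]
Thus $\|k_1\I_{[0,T]}\|^2\le C\eps^2b$.

Applying $r_\theta\ge1+\log r_\theta$ on $[\frac34,2)$ shows that $r_G\ge1-C\eps L$ on $[0,T]$. On
that interval, therefore, $|\sqrt{r_G}-1|\le(1+o(1))\chi(r_G-1)$, where $\chi(v)=\sqrt{1+|v|}-1$.
The function $\chi$ is subadditive and at most $\min(|v|/2,\sqrt{|v|})$. The range $y>T$ has mass
$O(B^2/n)$ under both laws. Hence $\sqrt n\,h(G)\le(1+o(1))\sqrt{\En(\mu)}+O(B)$, which gives (b).

For $G_\mu$, regularity and $p_n\to1$ follow from \eqref{phi}. So does
$2(\sqrt{r_{G_\mu}}-1)=(1+o(1))\varphi_\mu$, uniformly in $y$. Only values
$\alpha=1+O(\|\varphi_\mu\|)$ matter in the definition of $h$, and for these
$2(\sqrt{r_\alpha}-1)=(\alpha-1)(1-y)+O((\alpha-1)^2)$ in $L^2(P)$. The last claim follows because
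$P\{\varphi_\mu(1-y)\}=O(\eps L^{-2})=o(\|\varphi_\mu\|)$ and $n\|\varphi_\mu\|^2=\En(\mu)$.
\end{proof}

\subsection{Asymptotic property of the process $Z_n$ under regular mixtures}
For regular $G$, let $\PP^*$ denote probability conditional on $\mathcal O_n^c$. Under $\PP^*$ the
sample is iid from a truncated df $F^*$, and $\sup|F^*-F_G|=O(\eps^2)$ by \eqref{cdf}. Hence
$D(F^*,F)=O(\eps)$. By \eqref{emp}, with $\PP^*$-probability tending to one,
\begin{equation}\label{good}
D(F_n,F)\le C\eps\qquad\text{and}\qquad\max_ix(Y_i)\le L+L^{1/3}.
\end{equation}
By \eqref{cdf}, such a sample has the following properties. First, $\bar Y-1=O(\eps)$. Secondly,
$F_n(y)$ is of exact order $y$ for $B/n\le y\le1$. Thirdly, $P_n$ and $P$ give comparable masses to
unit subintervals of $[0,T]$. Lastly, $O(B^2)$ observations fall in $\Omega=\{y:x(y)>T\}$. Put
$Z_n^0(s)=\sqrt n\,P_ng_s$.

\begin{lem}\label{lem:proc}
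Let $G$ be regular. Under $\PP^*$, on a suitable probability space,
\begin{equation}\label{strong}
\sup_I|Z_n^0-Z-m|+\sup_I|Z_n-Z-m|=O_P(b/L).
\end{equation}
Put $K=(5/a)\log b$, $V_n=\int_I(e^{a\min(m,K)}-1)$ and $W_n=\int_Im^2$. Then
\begin{align}
\int_Ie_a(Z_n)&\ge\int_Ie_a(Z)+V_n-o_P(V_n+\sqrt L),\label{fS}\\
\int_IZ_n^2&=\int_IZ^2+W_n+o_P(W_n+\sqrt L),\label{fC}\\
\int_I\gamma(Z_n)&\ge\Gamma_n-o_P(\En_n+\sqrt L).\label{fT}
\end{align}
For $G=\delta_1$, equality holds in \eqref{fS} and \eqref{fT}.
\end{lem}
\begin{proof}
We have $Z_n^0(s)=\int\sqrt n(F_n-F)|g_s'|\,dy$. For $s\in I$ and $\lambda_+=nL^{-4}$,
\[
\int|g_s'|\le C\sqrt{\lambda_+},\qquad|g_s'(y)|\le C\min(\lambda_+^{3/2},y^{-3/2}).
\]
By \citet{KMT}, there are Brownian bridges $\mathbb B=\mathbb B_n$ with
$\sup|\sqrt n(F_n-F^*)-\mathbb B(F^*)|=O_P(L/\sqrt n)$. This error contributes $O_P(1/L)$ to $Z_n^0$.
Define $Z(s)=\int\mathbb B(F)|g_s'|\,dy$, which has covariance $\rho$. By \eqref{cdf},
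$\E|\mathbb B(F^*(y))-\mathbb B(F(y))|\le C(\sqrt\eps\,y^{1/4}+\eps)$. Integration against the
bound for $|g_s'|$ shows that replacing $\mathbb B(F^*)$ by $\mathbb B(F)$ costs $O_P(\sqrt b/L)$,
uniformly in $s$.

In the mean $\sqrt n\int g_s\,dF^*$, replacing $F^*$ by $F_G$ costs $O(b^2L^{-2})$. By
\eqref{inner},
\[
\sqrt n\int g_s\,dF_G=\sqrt{n(2\lambda-1)}\int\frac{\theta-1}{\lambda+\theta-1}\,G(d\theta).
\]
The range $2\le\theta\le n$ gives $m(s)$. By Lemma \ref{lem:reg}(a), the other ranges give
$O(b^2L^{-2})$. Finally, under \eqref{good}, $|\frac d{dt}P_ng_s(t\,\cdot)|\le C\lambda^{-1/2}$ for
$t$ near $1$, so $|Z_n-Z_n^0|\le CbL^{-2}$. This proves \eqref{strong}.

By \eqref{strong}, $e_a(Z_n)\ge(1-O_P(b/L))\,e_a(Z)e^{a\min(m,K)}$. The variable
$\int_Ie_a(Z)(e^{a\min(m,K)}-1)$ has mean $V_n$ and, by \eqref{var}, variance at most $Cb^5V_n$.
This gives \eqref{fS}. Relation \eqref{fC} follows from $\Var\int_ImZ\le2\pi W_n$.

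For \eqref{fT}, let $A=\{s\in I:m(s)>K\}$. By \eqref{var}, $|A|\le2\pi\En(\mu)/K^2$. Since
$\gamma(v)\ge-C-4v_-$ and $m\ge0$, the integral of $\gamma(Z_n)-\gamma(Z)$ over $A$ is at least
$-O_P(|A|)$. On $I\setminus A$, replacing $Z_n$ by $Z+m$ costs $O_P(b^C)$. The integral of
$\gamma(Z+m)-\gamma(Z)$ over $I\setminus A$ has nonnegative mean by \eqref{gamma}, and variance at
most $b^C\En(\mu)$ by \eqref{var}. All these errors are $o_P(\En_n+\sqrt L)$. If $m=0$, then
\eqref{strong} gives equalities with errors $O_P(b)$.
\end{proof}

\subsection{Asymptotic property of the likelihood ratio under regular mixtures}
The following statement is deterministic. Its upper bound uses the dual form of the mixture
likelihood problem (\citet{Lin}).

\begin{lem}\label{lem:LR}
For every sample satisfying \eqref{good}, $2\Lambda_n=Q(Z_n^0)+O(B^2L^{1/3})$.
\end{lem}
\begin{proof}
Let $\ell=\sup_G\sum_i\log r_G(Y_i)$. Then $\ell-\Lambda_n=n(\bar Y-1-\log\bar Y)=O(b^2)$, so it is
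enough to treat $\ell$. Write $z=Z_n^0$ and $Q=Q(z)$. The proof has four stages.

\emph{1. Lower bound.} By \eqref{cdf}, $\|z\|_\infty\le Cb$. So Lemma \ref{lem:Q}(a) shows that
\eqref{phi} applies to $\varphi=\varphi_{\nu_z}$, and that $Q\le Cb^2L$. Integration by parts with
\eqref{cdf} and \eqref{phi} gives $|(P_n-P)(\varphi g_s)|\le C\eps bL^{-2}$ for $s\in I$. Here the
term $\eps^2$ of \eqref{cdf} is multiplied by the total variation of $\varphi g_s$, which is
$O(bL^{-2}\sqrt\lambda)$. Therefore
\begin{equation}\label{quad}
\sqrt n\,P_n(\varphi g_s)=m_z(s)+O(b^2L^{-2}),\qquad nP_n\varphi=Q,\qquad nP_n\varphi^2=Q+o(1).
\end{equation}
Since $1+\varphi=r_{G_{\nu_z}}$ and $|\varphi|\le CbL^{-2}$, we get $2\ell\ge Q-o(1)$.

\emph{2. Dual weights.} Suppose that $v>0$ satisfies
\begin{equation}\label{dual}
P_n(vr_\lambda)\le1\quad\text{for all }\lambda>0 .
\end{equation}
Then $\sum_i\log(vr_G)(Y_i)\le n\{P_n(vr_G)-1\}\le0$ for every $G$, so
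$\ell\le-\sum_i\log v(Y_i)$. We now construct such a $v$.

Put $\delta=e^{-2L^{1/3}}$ and $w_p(x)=(2+x)^{-p}+(2+T-x)^{-p}$. On $\Omega$ let
$\psi_0=1-\varphi-\delta$. Outside $\Omega$ let, with $x=x(y)$,
\[
\psi_0(y)=\tfrac14e^{(x-T)/2}\{w_1(x)\I(y\le1)+w_{1/2}(x)\I(y>2)\}.
\]
Note that $e^{-T/2}=B/\sqrt n$ and $P_n\{\psi_0(1+y)\}=O(B/\sqrt n)$. Define
\[
\psi=\psi_0+c_1\I_{[1/2,1]}-c_2\I_{(1,2]}+c_3\I_{(2,3]},\qquad v=1-\varphi-\psi,
\]
where $0\le c_j\le CB/\sqrt n$ are chosen so that $P_nv=P_n(vy)=1$. To see that this is possible,
let $\bar y$ be the mean of the observations in $(1,2]$. The equation $P_n\{v(y-\bar y)\}=1-\bar y$
does not involve $c_2$, and $c_1,c_3$ enter it with opposite signs. Solve it with one of them zero.
Then $P_nv=1$ determines $c_2$, and $c_2\ge0$ because $P_n\varphi\ge0$. We have $v=\delta$ on
$\Omega$ and $|v-1|\le1/2$ elsewhere.

\emph{3. Verification of \eqref{dual}.} Let $k_\lambda$ be $r_\lambda$ minus the affine function
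that agrees with it at $y=1$ and $y=2$. By convexity, $k_\lambda\le0$ on $[1,2]$ and
$k_\lambda\ge0$ elsewhere, so $\psi k_\lambda\ge\psi_0k_\lambda\ge0$. The two moment conditions give
\begin{equation}\label{red}
P_n(vr_\lambda)-1=P_n(vk_\lambda)-Pk_\lambda\le N_\lambda-P_n(\psi_0k_\lambda),\qquad
N_\lambda=(P_n-P)k_\lambda-P_n(\varphi k_\lambda).
\end{equation}
We also use $k_\lambda(y)\ge\int_y^1(u-y)r_\lambda''(u)\,du$ for $y\le1$, and
$k_\lambda(y)\ge\int_2^y(y-u)r_\lambda''(u)\,du$ for $y\ge2$.

\emph{Case $\frac34\le\lambda\le2$.} Here $|k_\lambda|+|k_\lambda'|\le C(\lambda-1)^2e^{y/4}$, so
$N_\lambda\le C\eps(\lambda-1)^2$ by \eqref{phi}, \eqref{cdf} and \eqref{good}. The range $y\le1/2$
gives $P_n(\psi_0k_\lambda)\gtrsim(\lambda-1)^2B/\sqrt n$. This suffices, since $B/b\to\infty$.

\emph{Case $2<\lambda\le n/B$.} The affine part of $k_\lambda$ contributes
$O(\eps\lambda e^{-\lambda})$ to $N_\lambda$. By \eqref{cdf} and $\varphi\ge-C\eps$, we always have
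$N_\lambda\le Cb\sqrt{\lambda/n}$. If $\lambda\in\lambda(I)$, then \eqref{quad} and $m_z\ge z$
improve this to $N_\lambda\le Cb^2L^{-2}\sqrt{\lambda/n}$. On $[0,1/\lambda]$ we have
$k_\lambda\gtrsim\lambda$, and this interval has $P_n$-mass $\gtrsim1/\lambda$. As $e^{x/2}w_1(x)$
is increasing,
\[
P_n(\psi_0k_\lambda)\gtrsim
\begin{cases}B\sqrt{\lambda/n}\;w_1(\log\lambda),&\lambda\le n/B^2,\\ 1,&n/B^2<\lambda\le n/B.\end{cases}
\]
In the first line, $w_1\gtrsim1/L$ always, and $w_1\gtrsim1/b$ if $\lambda\notin\lambda(I)$. In the
second line, $N_\lambda\le Cb/\sqrt B\to0$. So the right side of \eqref{red} is negative throughout.

\emph{Case $\lambda>n/B$.} We argue directly. Since $r_\lambda(y)\le e^{x(y)}$, the set $\Omega$
contributes at most $C\delta B^2e^{L^{1/3}}=o(1)$ to $P_n(vr_\lambda)$. With $y_j=2^jB^2/n$, its
complement contributes at most $C\sum_{j\ge0}\lambda y_je^{-\lambda y_j/2}$. This is $o(1)$ because
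$\lambda y_0\ge B$.

\emph{Case $\lambda<\frac34$.} Here $|k_\lambda|\le Cr_\lambda$, and $k_\lambda\gtrsim r_\lambda$ on
$[3,\infty)$. Split $P_n(vk_\lambda)-Pk_\lambda$ at $y=T$. The part $y>T$ is negative, since
\[
P(k_\lambda\I_{(T,\infty)})\gtrsim e^{-\lambda T},\qquad
\delta P_n(k_\lambda\I_{(T,\infty)})\le C\delta B^2e^{L^{1/3}}e^{-\lambda T}.
\]
For the part $y\le T$, put $u(y)=e^{(1/2-\lambda)y}$ and $R=\int_0^Tuw_{1/2}$, so that
$R\gtrsim u(0)+u(T)$. Integration by parts and \eqref{cdf} give
\[
(P_n-P)(k_\lambda\I_{[0,T]})=\lambda(1-\lambda)\int_0^Tu(y)\,e^{y/2}(F-F_n)(y)\,dy+O(\eps\lambda R).
\]
If $u$ is nonincreasing, integrate by parts again and use $D(F_n,F)\le C\eps$ on the intervals
$[0,y]$. This bounds the integral by $C\eps\{u(0)+\int_0^Tu(y)(1+y)^{-1/2}dy\}\le C\eps R$. If $u$
is increasing, use the intervals $[y,T]$ in the same way. By \eqref{phi},
$P_n(|\varphi k_\lambda|\I_{[0,T]})\le C\eps\lambda R$. On the other hand,
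$P_n(\psi_0k_\lambda\I_{[3,T]})\gtrsim\lambda RB/\sqrt n$, which dominates these terms. This
completes the proof of \eqref{dual}.

\emph{4. The value of the dual bound.} Since $P_nv=1$, we have
$-\sum_i\log v(Y_i)=\sum_i(v-1-\log v)(Y_i)$. The observations in $\Omega$ contribute
$O(B^2L^{1/3})$. Elsewhere,
\[
v-1-\log v\le\tfrac12\varphi^2+C(|\varphi|^3+|\varphi\psi|+\psi^2).
\]
Sum over unit intervals of $x(y)$, using \eqref{phi} and $\int_0^T(w_1+w_{1/2}^2)\le Cb$. Outside
$\Omega$ this gives $\sum_i\psi^2\le CB^2b$ and $\sum_i|\varphi\psi|\le CBb^2$. With \eqref{quad} we
obtain $2\ell\le Q+O(B^2L^{1/3})$.
\end{proof}

Let $G$ be regular and put $\Delta_n=\Delta(\mu_I)\ge\En_n$. By Lemma \ref{lem:reg}(a),
$\sum_j\sup_{A_j}(m-\rho*\mu_I)\le Cb^2$. So \eqref{strong} and Lemma \ref{lem:Q}(a) give
$Q(Z_n^0)=Q(Z+\rho*\mu_I)+O_P(b^4)$. By Lemmas \ref{lem:LR} and \ref{lem:Q}(d), under $\PP^*$,
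\begin{equation}\label{fL}
2\Lambda_n=Q(Z)+\Delta_n+o_P(\Delta_n+\sqrt L).
\end{equation}

\section{Comparison of Powers}\label{sec:power}
Let $\mathcal G_n$ be the class of all $G$ supported in $[\alpha_GL^{-1/4},\,\alpha_Gn]$, where
$\alpha_G$ is a median of $G$. Consider two tests of asymptotic level $\eta$, with power functions
$\beta_n'$ and $\beta_n$. We say that the first \emph{dominates the second with factor $\kappa$} if
both of the following hold.
\begin{enumerate}
\item[(D1)] $\liminf_n\inf_G\{\beta_n'(G)-\beta_n(G)\}\ge0$, the infimum being over all mixing
distributions.
\item[(D2)] If $G_n\in\mathcal G_n$ and $\beta_n(G_n)\to\Phi(d-q)$ with $0\le d<\infty$, then
$\liminf_n\beta_n'(G_n)\ge\Phi(\kappa d-q)$.
\end{enumerate}

\subsection{Inadmissibility of the likelihood ratio test}
\begin{thm}\label{thm:LR}
For every sufficiently small $\tau>0$ there is $\kappa>1$ such that, for every $\eta\in(0,1)$, the
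$\mathscr T$ test has asymptotic level $\eta$ and dominates the LR test with factor $\kappa$.
\end{thm}
\begin{proof}
Take $\tau$ and $\kappa$ from Lemma \ref{lem:cov}(b). Under $\mathscr H_0$ we may assume
$G=\delta_1$, and then $p_n\to1$. By \eqref{fT}, \eqref{fL} and Lemma \ref{lem:clt}, the statistics
$2\Lambda_n$ and $\mathscr T_n$ are asymptotically normal. Their critical values are
\[
\E Q(Z)+q\sigma_n+o(\sqrt L)\qquad\text{and}\qquad\E Q(Z)+q\tilde\sigma_n+o(\sqrt L).
\]
Together with Lemma \ref{lem:screen}, this gives the level of both tests.

Let $G_n$ be arbitrary. It suffices to argue along subsequences. If $\PP_G(\mathcal A_n)\to1$, then
the power $\beta_n'$ of the $\mathscr T$ test tends to one and there is nothing to prove. By
Lemma \ref{lem:screen} we may therefore assume that $G_n$ is regular, that $p_n\to p$, and that
$\Delta_n/\sigma_n\to d_0\in[0,\infty]$. By \eqref{fL}, the $\PP^*$-power of the LR test tends to
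$\Phi(d_0-q)$. Hence
\begin{equation}\label{up}
\limsup_n\beta_n(G_n)\le1-p+p\,\Phi(d_0-q).
\end{equation}
By \eqref{fT} and \eqref{fL},
$\mathscr T_n\ge Q(Z)+\tau\Gamma_n+\Delta_n-o_P(\Delta_n+\sqrt L)$ under $\PP^*$. Moreover,
$\Delta_n/\tilde\sigma_n\ge\kappa\Delta_n/\sigma_n$ and
$\PP_G(\mathcal O_n\setminus\mathcal A_n)\to0$. Hence
\begin{equation}\label{low}
\liminf_n\beta_n'(G_n)\ge1-p+p\,\Phi(\kappa d_0-q).
\end{equation}
This proves (D1).

For (D2) it is enough to show that $p=1$, since \eqref{up} then gives $d\le d_0$. By
Lemma \ref{lem:reg}(a), $\alpha_G\to1$, so $G_n\in\mathcal G_n$ is supported in
$[L^{-1/4}/2,\,2n]$. Consequently
\[
\bar F_G(L+L^{1/3})\le e^{-L^{1/12}/2}\bar F_G(L),\qquad
F_G(e^{-L^{1/3}}/n)\le Ce^{-L^{1/3}}F_G(1/n).
\]
By \eqref{cdf}, $\bar F_G(L)$ and $F_G(1/n)$ are $O(b^2/n)$. Thus $\PP_G(\mathcal O_n)\to0$.
\end{proof}

\begin{rem}
Property (D2) cannot hold over all $G$. Take $G_n=(1-n^{-1})\delta_1+n^{-1}\delta_{n^{-2}}$. With
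probability tending to $1/e$ the sample is a null sample, so no test of asymptotic level $\eta$ has
limiting power above $1-(1-\eta)/e$. The LR test attains this value, because one observation from
the second component makes $\Lambda_n$ exceed $n$ with probability tending to one.
\end{rem}

\subsection{The exact minimax power}
\begin{thm}\label{thm:minimax}
Let $c>0$ and $\mathcal M_n(c)=\{G:nh(G)^2\ge c\sqrt{\log n}\}$, with no restriction on the support.
\begin{enumerate}
\item[(a)] Under $\mathscr H_0$, $\mathscr S_n\stackrel d\to N(0,1)$ and the $\mathscr S$ test has
asymptotic level $\eta$. Its power satisfies
\[
\liminf_n\inf_{G\in\mathcal M_n(c)}\beta_n(G)\ge\Phi(c\sqrt{J_*}-q).
\]
\item[(b)] Every sequence of tests of asymptotic level at most $\eta$ satisfies
\[
\limsup_n\inf_{G\in\mathcal M_n(c)}\beta_n(G)\le\Phi(c\sqrt{J_*}-q).
\]
\item[(c)] For the LR test, the last upper limit is at most $\Phi(\frac56c\sqrt{J_*}-q)$.
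\end{enumerate}
\end{thm}
\begin{proof}
(a) We have $\Var\int_Ie_a(Z)=(1+o(1))|I|a^4J_*$. So the null statements follow from
Lemmas \ref{lem:clt}, \ref{lem:screen} and \ref{lem:proc}. For the power we may again assume that
$G_n\in\mathcal M_n(c)$ is regular, and work under $\PP^*$. Put $m_I=\rho*\mu_I\le m\le Cb^2$. On
$I$,
\[
\Psi(m_I)\le\min(e^{am}-1,\,Cb^4)\le e^{a\min(m,K)}-1 .
\]
Outside $I$ the function $m_I$ decays exponentially, and $\Psi(m_I)$ has integral $O(b^4)$.
Lemmas \ref{lem:energy} and \ref{lem:reg}(b) therefore give
\[
V_n\ge a^2J_*\En_n-Cb^4\ge(1-o(1))\,a^2J_*c\sqrt L .
\]
By \eqref{fS}, for every real $t$,
\begin{equation}\label{stoch}
\liminf_n\PP^*(\mathscr S_n>t)\ge\Phi(c\sqrt{J_*}-t).
\end{equation}
The choice $t=q$ proves (a).

(b) Fix $c'>c$, and put $d=c'\sqrt{J_*}$ and $N=\lceil c'\sqrt L/a^2\rceil$. Divide $I$ into $N$
equal blocks and remove a length $L^{1/4}$ from both ends of each. Choose $s_1,\dots,s_N$
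independently and uniformly in the shortened blocks, and let $\mu=a\sum_j\delta_{s_j}$. Then
$\En(\mu)\ge c'\sqrt L$. By Lemma \ref{lem:reg}, for each $c''<c'$ all the mixtures $G_\mu$
eventually belong to $\mathcal M_n(c'')$.

Let $\mathcal L_n$ be the average over $\mu$ of $\prod_ir_{G_\mu}(Y_i)$, and let $\E_0$ denote
expectation under $\delta_1$. For an independent copy $\mu'$ of $\mu$, pairs from different blocks
contribute $o(1)$ to $\int\rho*\mu\,d\mu'$. Hence
\[
\E_0\mathcal L_n^2=\E\Big(1+\frac1n\int\rho*\mu\,d\mu'\Big)^n
\le(1+o(1))\Big(1+\frac{J(a^2)}{|I|/N-2L^{1/4}}\Big)^N\longrightarrow e^{d^2}.
\]
Let $k=\min(e_d,k_0)$ for a large constant $k_0$. This function is bounded, continuous and
nondecreasing. Every sequence of our mixtures $G_\mu$ is regular with $p_n\to1$, so \eqref{stoch}
gives $\liminf\E_0\mathcal L_nk(\mathscr S_n)\ge\E k(\xi+d)$. It follows that
\[
\limsup_n\E_0\{\mathcal L_n-k(\mathscr S_n)\}^2\le e^{d^2}-2\E k(\xi+d)+\E k(\xi)^2
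=\E\{e_d(\xi)-k(\xi)\}^2=:\zeta^2 .
\]
Thus the average power $\E_0\phi_n\mathcal L_n$ of any test $\phi_n$ is at most
\[
k(q)\E_0\phi_n+\E_0\{k(\mathscr S_n)-k(q)\}_++\zeta+o(1).
\]
The upper limit of this is at most $\E\{k(\xi)\I(\xi>q)\}+\zeta\le\Phi(d-q)+\zeta$. Let
$k_0\to\infty$, so that $\zeta\to0$, and then let $c'\downarrow c$.

(c) Let $c'>c$, and let $\mu$ put mass $b$ on each of $\lceil c'\sqrt L/b^2\rceil$ equally spaced
points spanning $I$. Then $\En(\mu)=(c'+o(1))\sqrt L$ and $\mu(I)=o(\sqrt L)$. By
Lemma \ref{lem:reg}, $G_\mu\in\mathcal M_n(c)$ and $p_n\to1$. By Lemma \ref{lem:Q}(d),
$\Delta_n=(c'+o(1))\sqrt L$. By \eqref{fL}, the power of the LR test is
$\Phi(\Delta_n/\sigma_n-q)+o(1)$. Apply Lemma \ref{lem:cov}(a) and let $c'\downarrow c$.
\end{proof}

At a given Hellinger distance, $c$ is proportional to $n/\sqrt{\log n}$. Part (c) therefore says
that the LR test asymptotically needs at least $20\%$ more observations than the $\mathscr S$ test
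to guarantee the same power.

\subsection{Comparison with Cram\'er--von Mises type statistics}
\begin{thm}\label{thm:L2}
The $\mathscr C$ test has asymptotic level $\eta$, and the $\mathscr S$ test dominates it with
factor $5/3$.
\end{thm}
\begin{proof}
The level follows from \eqref{fC}, Lemma \ref{lem:clt} and $\Var\int_IZ^2=(8+o(1))|I|$. As in the
proof of Theorem \ref{thm:LR}, we may assume that $G_n$ is regular, that $p_n\to p$, and that
$W_n/\sqrt{8|I|}\to d_0\in[0,\infty]$. Then \eqref{fC} gives \eqref{up} for the $\mathscr C$ test.
We have $e^u-1\ge1.544u^2$ for $u\ge0$, while $m^2\le Cb^4$ and $e^{aK}=b^5$. Hence
$V_n\ge1.544a^2W_n$. So \eqref{fS} gives \eqref{low} for the $\mathscr S$ test, with
$\kappa=1.544\sqrt{8/J_*}>5/3$. Properties (D1) and (D2) follow as before.
\end{proof}

\begin{rem}
Studentization over many scales is essential. Let $\pi_n=o(n^{-1/2})$ and
$G_n=(1-\pi_n)\delta_1+\pi_n\delta_{1/\pi_n}$. Comparing the masses of $[0,\pi_n]$ and $[0,1]$ shows
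that $h(G_n)^2\gtrsim\pi_n$. A sample from this mixture differs from a null sample in
$o_P(\sqrt n)$ places, and $\hat\alpha$ changes by $o_P(n^{-1/2})$. The summands of the three
statistics of \citet{BK} are bounded in the respective norms, so these statistics keep their null
limits. They thus miss mixtures at every distance of order $o(n^{-1/4})$, whereas the minimax
distance has order $(\log n)^{1/4}n^{-1/2}$.
\end{rem}

\section{Conclusion and Open problems}\label{sec:concl}
Against arbitrary mixtures of Pareto laws, an exponential average of the studentized Stein--Laplace
process of $\log X$ is asymptotically minimax, including the constant, and needs no bootstrap in the
limit. The same process yields a correction that dominates the nonparametric likelihood ratio test.

These results are asymptotic in $\log n$, and we make no claim about moderate samples. The trimming
of $I$ and the screen were chosen for the proofs. Theorem \ref{thm:LR} is qualitative: with our
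function $\gamma$, the factor $\kappa$ is extremely close to one. It would be interesting to find
the largest factor with which the LR test can be dominated, and to decide whether a minimax test
can dominate it.

Lemma \ref{lem:cov}(b) uses little about $\rho$ beyond positivity, smoothness and rapid decay. The
inequality $\rho(u+t)+\rho(u-t)\ge2\rho(u)\rho(t)$ behind Lemma \ref{lem:energy} also holds for
$e^{-t^2/2}$. This suggests analogous theorems for normal location mixtures, for which we have not
carried out the reduction to the Gaussian process. Unknown scale and censored observations remain
open as well.

\end{document}
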